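# On the error distribution of an individual random net in the crude multidimensional search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trial functions with a random peak are maximized over $N$ independent uniform points of the $n$-dimensional cube. Sobol' and Bakin found a Weibull limit for the error, averaged over all nets, when a fixed number of variables are equally important. We consider one individual net, all Lipschitz constants at once, and growing $n$. Almost surely, and uniformly in the constants, the error distribution of the net approaches the averaged one if $n\le c\ln N$, $c<c_*$. It is asymptotically no worse than the averaged one if $n\le N^\beta$, $\beta<2\alpha$, and no worse up to any factor $h>1$ in the error if $\ln n\le N^\beta$, $\beta<\alpha$. The numbers $c_*\approx6.76$ and $\alpha\approx0.92$ are given by explicit formulas, and none of the three thresholds can be raised. For $m$ equally important variables we also find the limit laws when $m$ grows with $N$. The Weibull law holds if and only if $mN^{-1/m}\to0$.

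*Keywords:* Optimization; Crude search; Random search; Random covering; Uniform law of large numbers

## 1. Introduction

In a crude search the trial points are selected before it is known which variables matter, and the same points often serve many objectives. For this reason Sobol' [10] asked for nets that are good for all Lipschitz constants simultaneously. A similar requirement arises in the tuning of learning algorithms [1, 3].

Sobol' and Bakin [11, Theorem 5] proved that for random points and $m$ equally important leading variables the scaled error has the limit distribution $1-\exp(-z^m)$. Here $m$ and the constants are fixed, and the distribution is an average over all nets. The theorem does not say whether the net actually drawn behaves in this way for every choice of the constants.

In quantization theory the Weibull limit goes back to Zador [13]. For a fixed dimension and a fixed norm, Cohort [4] proved a strong law for the mean error of an individual random net, and Yukich [12] proved a central limit theorem. Zhigljavsky and Noonan [14] studied the average volume covered by random balls and cubes in high dimensions. In [8] they showed numerically that the Weibull approximation is poor there. Limit regimes in growing dimension were obtained by Pronzato and Zhigljavsky [9] for spherically symmetric distributions and the Euclidean norm. In all these works the metric is specified before the net is drawn.

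In the present paper the constants may be chosen after the net has been seen, and the dimension may grow. The main result, Theorem 6, gives three sharp thresholds in $n$. Beyond $c_*\ln N$ there are constants for which the net is better than an average net. Beyond $N^{2\alpha+o(1)}$ there are constants for which it is worse. Beyond $\exp(N^{\alpha+o(1)})$ it can be worse by a fixed factor. Below each threshold the corresponding effect is asymptotically absent for all constants at once.

Before that, in Sections 3 and 4, we determine the range of the Weibull law for equally important variables, find the laws that replace it, and prove its almost sure uniform version. Quasi-random nets are not treated.

## 2. Trial functions and random nets

We follow the notation of [11]: $I=[0,1]$, mes is Lebesgue measure, and $\mathbf M$ is expectation. We write $\ell=\ln N$. Constants $L_1,\dots,L_n\ge0$ define the class of functions with $|f(x)-f(y)|\le\max_jL_j|x_j-y_j|$. This class contains the trial functions $-\max_jL_j|x_j-\xi_j|$, $\xi\in I^n$. For such a function the error of the search over a net $x^{(1)},\dots,x^{(N)}$ is
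$$R(\xi)=\min_{k}\max_{j}L_j|x^{(k)}_j-\xi_j| .$$
The point $\xi$ is uniform in $I^n$ and independent of the net. The scaled error is
$$\eta=R(\xi)/c_N,\qquad c_N=\tfrac12\max\,(L_{j_1}\cdots L_{j_s}/N)^{1/s},$$
where the maximum is over all nonempty sets of indices. Theorem 5 of [11] concerns the constants
$$L_1=\dots=L_m=1,\qquad L_{m+1}=\dots=L_n=0. \tag{1}$$

Let $x_j^{(k)}$, $j,k\ge1$, be independent and uniform in $I$. Our net consists of the entries with $k\le N$ and $j\le n$, where $n=n(N)$ is nonrandom. Almost sure statements will follow from summable probability bounds by the Borel–Cantelli lemma.

The constants and a level $t>0$ enter only through the radii $r_j=t/L_j$. A radius exceeding 1 is always replaced by 1, so $r$ runs over $(0,1]^n$. Let $K_r(x,\xi)$ be the indicator that $|x_j-\xi_j|<r_j$ for all $j$. For a scalar $r$ put $\mu_r(x)=\operatorname{mes}\{y\in I:|x-y|<r\}$. The box around $x$ has volume
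$$V_r(x)=\int K_r(x,\xi)\,d\xi=\prod_j\mu_{r_j}(x_j).$$
We compare the individual and the averaged distributions
$$U(r)=\operatorname{mes}\{\xi:R(\xi)\ge t\},\qquad G(r)=\mathbf MU(r)=P\{R\ge t\}=\int(1-V_r(\xi))^Nd\xi .$$
Thus $U(r)$ is the volume left uncovered by the $N$ boxes. Both functions are continuous and nonincreasing in each $r_j$. Since $0\le e^{-Nv}-(1-v)^N\le Nv^2e^{-Nv}\le1/N$ for $v\in I$,
$$0\le\int e^{-NV_r}d\xi-G(r)\le1/N. \tag{2}$$

A *grid vector* is one whose components are multiples of $N^{-3}$. Rounding $m$ radii to such multiples alters the functions $K_r(x^{(k)},\cdot)$, $k\le N$, on a set of total measure at most $2m/N^2$. It changes $U$ and $G$ by at most this amount.

The influence of the boundary is described by
$$a(r)=-\int_0^1\ln\mu_r(x)\,dx=\begin{cases}-\ln2r+2r(1-\ln2),&0<r\le\frac12,\\ 2(1-r+r\ln r),&\frac12\le r\le1.\end{cases}$$
Put $\delta=1-r$. We have $\min\mu_r=r$, $\max\mu_r=\min(1,2r)$ and $\int\mu_r=1-\delta^2$. From these facts and the formula for $a$,
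$$a(r)\ge\max(\delta^2,-\ln2r),\qquad 0\le-ra'(r)\le1,\qquad\frac{\max\mu_r}{\min\mu_r}\le\min(2,e^{2\delta}). \tag{3}$$
Also $a(r)\sim\delta^2$ as $r\to1$. For a vector $r$ put $A(r)=\sum_ja(r_j)$.

## 3. Limit distributions

Suppose that exactly $m\ge1$ constants are positive. For these put $\theta_j=2c_N/L_j$, and let $\theta=\sum\theta_j$. For the constants (1), $\theta_j=N^{-1/m}\le1$ and $\theta=mN^{-1/m}$.

**Theorem 1.** *If all $\theta_j\le1$, then*
$$\exp(-e^{-\theta/4})-e^{-1}-\frac1N\le\sup_{z\ge0}\left|P\{\eta\ge z\}-e^{-z^m}\right|\le e^{3\theta}-1 .$$
*In particular, for the constants* (1) *with $m=m(N)$, the supremum tends to zero if and only if $mN^{-1/m}\to0$.*

**Proof.** By the definition of $c_N$, the smallest of the products $\theta_{j_1}\cdots\theta_{j_s}$ equals $1/N$. As all $\theta_j\le1$, it follows that $\prod\theta_j=1/N$ and $\theta\ge1/N$. At the level $t=c_Nz$ we have $NV_r\le z^m$, so (2) gives $P\{\eta\ge z\}\ge e^{-z^m}-\theta$.

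Let $z_0=1/\max\theta_j\ge\max(1,1/\theta)$. For $z\le z_0$,
$$NV_r(\xi)=z^m\prod u_j, \tag{4}$$
where the $u_j$ are independent, $u_j=1$ with probability $1-\theta_jz$, and otherwise $u_j$ is uniform in $[\frac12,1]$. The probability that exactly $i$ factors differ from 1 is at most $(\theta z)^i/i!$. For $i\le m$ we have $z^i\exp(-2^{-i}z^m)\le2^i$. Hence
$$P\{\eta\ge z\}\le e^{-z^m}+\sum_{i=1}^m\frac{(\theta z)^i}{i!}\exp(-2^{-i}z^m)\le e^{-z^m}+e^{2\theta}-1 .$$
For $z>z_0$ use monotonicity and $\exp(-z_0^m)\le1/z_0\le\theta$. This proves the upper bound.

At $z=1$ the mean of (4) is $\prod(1-\theta_j/4)\le e^{-\theta/4}$. Jensen's inequality and (2) give the lower bound. □

Let $\zeta$ be standard exponential and $Z$ standard normal. Let $v(r)$ be the variance of $\ln\mu_r(\xi_1)$.

**Theorem 2.** *Consider the constants* (1) *with $m=m(N)$, and let $N\to\infty$. All variables in the limit laws below are independent.*

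(i) *If $\theta\to\theta_0<\infty$, then $\eta^m$ converges in distribution to $\zeta/(u_1\cdots u_\nu)$, where $\nu$ is Poisson with mean $\theta_0$ and the $u_i$ are uniform in $[\frac12,1]$.*

(ii) *Let $\theta\to\infty$. Define $r_*$ by $ma(r_*)=\ell$, and put $\sigma^2=mv(r_*)$. Then the difference between the distribution functions of*
$$m|a'(r_*)|\,(R-r_*)\qquad\text{and}\qquad\ln\zeta+\sigma Z$$
*tends to zero uniformly. If $m=o(\ell^3)$, then $\sigma\to\infty$. If $\ell^3/m$ is bounded, then $\sigma^2\sim\frac23(\ell^3/m)^{1/2}$.*

**Proof.** (i) Fix the value of $z^m$ in (4). The number of factors different from 1 is binomial with $m$ trials and mean $\theta z$. If $\theta_0=0$, this mean tends to zero. If $\theta_0>0$, then $m\to\infty$ and $z\to1$. In both cases the number converges in distribution to $\nu$, and (2) gives the assertion.

(ii) Direct integration shows that $v(r)/r$ has a positive limit as $r\to0$, and that $v(r)\sim\frac23(1-r)^3$ as $r\to1$. Therefore
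$$\frac{r|a'(r)|}{1-r}\quad\text{and}\quad\frac{v(r)}{r(1-r)^3}\quad\text{extend to positive continuous functions on } I. \tag{5}$$
Put $\delta=1-r_*$. If $r_*<\frac12$, then $mr_*\ge\theta/2$ by (3). If $r_*\ge\frac12$, then $m\delta^2\asymp\ell$. In both cases $m\delta^2\to\infty$ and $mr_*\delta\to\infty$. The assertions about $\sigma$ follow from these relations, from (5), and from the asymptotics of $a$ and $v$ at 1.

Fix a real $w$ and take $t=r_*+w(1+\sigma)/(m|a'(r_*)|)$. By (5), $\sigma^2=O(m\delta^2)$ and
$$\frac{|t-r_*|}{r_*\delta}=O\Big(\frac{1+\sigma}{m\delta^2}\Big)\to0.$$
Using (5) again, we get $\ell-ma(t)=(w+o(1))(1+\sigma)$ and $mv(t)\sim\sigma^2$.

The variable $Y=\sum_{j\le m}(\ln\mu_t(\xi_j)+a(t))$ is a sum of independent centered terms of size $O(\delta)$, and $\delta^2/\sigma^2\asymp1/(mr_*\delta)\to0$. By Lindeberg's theorem $Y/\sigma$ is asymptotically standard normal. By (2),
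$$P\{R\ge t\}=P\Big\{\frac{\ln\zeta-Y}{1+\sigma}>w+o(1)\Big\}+O(1/N).$$
Along any subsequence on which $\sigma$ converges in $[0,\infty]$, the variables $(\ln\zeta-Y)/(1+\sigma)$ and $(\ln\zeta+\sigma Z)/(1+\sigma)$ have the same continuous limit law. Convergence to a continuous distribution function is uniform, and the assertion follows. □

**Remark.** The error is thus asymptotically Gaussian when $\theta\to\infty$ and $m=o(\ell^3)$. It follows the Gumbel law of minima when $m/\ell^3\to\infty$.

## 4. Individual nets

We use the inequality of Boucheron, Lugosi and Massart [2] for self-bounding functions. Let $F\ge0$ be a function of independent variables, and let $F_k$ be a function that does not depend on the $k$th variable. If $0\le F-F_k\le1$ for all $k$ and $\sum_k(F-F_k)\le F$, then
$$P\{|F-\mathbf MF|\ge u\}\le2\exp\Big(-\frac{u^2}{2\mathbf MF+2u/3}\Big).$$

**Lemma 3.** *Let $0\le\varphi(x,\xi)\le1$ be measurable, with $\int\varphi(x,\xi)\,d\xi\le b$ for all $x$. Put $W=\int\prod_{k\le N}(1-\varphi(x^{(k)},\xi))\,d\xi$. Then for $0<\varepsilon\le1$*
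$$P\{|W-\mathbf MW|\ge\varepsilon\}\le2\exp(-\varepsilon^2/(3b)).$$

**Proof.** Let $F=(1-W)/b$, and obtain $F_k$ by omitting the $k$th factor. With $\varphi_k=\varphi(x^{(k)},\xi)$,
$$F-F_k=b^{-1}\int\varphi_k\prod_{i\ne k}(1-\varphi_i)\,d\xi\in[0,1].$$
Moreover $\sum_k\varphi_k\prod_{i\ne k}(1-\varphi_i)\le1-\prod_k(1-\varphi_k)$, since in independent trials exactly one success is no more likely than at least one. Apply the inequality with $u=\varepsilon/b$ and $\mathbf MF\le1/b$. □

When few constants are positive, this lemma is enough.

**Theorem 4.** *Let $N\ge3$ and $1\le m\le n$. With probability at least $1-2N^{-2}$, all $r$ with at most $m$ components less than 1 satisfy*
$$|U(r)-G(r)|\le8\big(m2^m\ell\ln(nN)/N\big)^{1/2}.$$

**Proof.** Denote the right side by $2\varepsilon$, and put $b=2^m\ell/N$. We may assume $\varepsilon\le1$, so that $b<1$ and $m\le N$. There are at most $(nN^3)^m$ admissible grid vectors. Apply Lemma 3 with $\varphi=K_r$ to those for which $\max V_r\le b$. All of them satisfy $|U-G|\le\varepsilon$, except with probability at most $2(nN^3)^m(nN)^{-16m/3}\le2N^{-2}$.

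Rounding down, we obtain $|U-G|\le\varepsilon+4/N$ for every admissible $r$ with $\max V_r\le b$. (If a radius is rounded to zero, then $U=G=1$.)

If $\max V_r>b$, decrease $r$ to an admissible $r'$ with $\max V_{r'}=b$. By (3), $V_{r'}\ge\ell/N$ everywhere. Hence $G(r)\le G(r')\le1/N$ and $U(r)\le U(r')\le\varepsilon+5/N\le2\varepsilon$. □

**Corollary 5.** *Let $\ln n\le N^\beta$ with $\beta<1$, and let $\varepsilon_N\to0$. Almost surely,*
$$\operatorname{mes}\{\xi:\eta\ge z\}-e^{-z^m}\to0$$
*uniformly in $z\ge0$ and in all nonzero sets of constants with $\theta\le\varepsilon_N$. Here $m$ is the number of positive constants.*

**Proof.** If $\theta\le1$, then $\prod\theta_j=1/N$, so $1\ge\theta\ge mN^{-1/m}$. Thus $m^m\le N$ and $m2^m=N^{o(1)}$. Combine Theorems 1 and 4. □

**Remark.** The corollary fails if $\ln n\ge N$. Almost surely, for large $N$, some coordinate then has all its $N$ values in $[0,\frac12]$, and it can be chosen as the only leading variable.

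## 5. Arbitrary constants

Theorem 4 says nothing when $2^m>N$. Boxes with the same radii may then have very different volumes, and a few points can do most of the covering. To describe this range, define for $h\ge1$
$$\Delta^+(h)=\sup_r\,[U(hr)-G(r)],\qquad\Delta^-(h)=\sup_r\,[G(hr)-U(r)].$$
The suprema extend over all constants and all levels. Both quantities lie in $[0,1]$ and are nondecreasing in $n$, and
$$\sup_r|U(r)-G(r)|=\max(\Delta^+(1),\Delta^-(1)).$$
If $\Delta^+(h)$ is close to 1, then for some constants and some $t$ the error of an average net is nearly always below $t$, while the error of our net is nearly always at least $ht$. We call such a class *unlucky*. Similarly, $\Delta^-$ detects *lucky* classes.

Two numbers govern the answer. The first is
$$c_*=\sup_{\lambda>1}\frac{\lambda-1}{\Lambda(\lambda)},\qquad\Lambda(\lambda)=\ln\Big(2\int_{1/2}^1e^{\lambda a(r)}dr\Big). \tag{6}$$
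It is finite because $\Lambda(\lambda)\ge\lambda\Lambda'(0)$ and $\Lambda'(0)>0$.

For the second, choose $y$ uniformly in $I$, and then $x$ uniformly in $I\cap(y-r,y+r)$. The density of $x$ is
$$q_r(x)=\int_{y\in I,\ |x-y|<r}\frac{dy}{\mu_r(y)}.$$
Put
$$D(r)=\int_0^1q_r\ln q_r\,dx,\qquad\alpha=1-\sup_{0<r<1}\frac{D(r)}{a(r)}. \tag{7}$$

**Theorem 6.** *Let $c,\beta>0$ be fixed. The following hold almost surely as $N\to\infty$.*

(a) *If $n\le c\ln N$ and $c<c_*$, then $\Delta^-(1)\to0$. If $n\ge c\ln N$ and $c>c_*$, then $\Delta^-(h)\to1$ for some $h=h(c)>1$.*

(b) *If $n\le N^\beta$ and $\beta<2\alpha$, then $\Delta^+(1)\to0$. If $n\ge N^\beta$ and $\beta>2\alpha$, then $\Delta^+(1)\to1$.*

(c) *If $\ln n\le N^\beta$ and $\beta<\alpha$, then $\Delta^+(h)\to0$ for every $h>1$. If $\ln n\ge N^\beta$ and $\beta>\alpha$, then $\Delta^+(h)\to1$ for some $h=h(\beta)>1$.*

*In particular, $\sup_r|U(r)-G(r)|$ tends to 0 in the first case of* (a) *and to 1 in the second.*

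The proof occupies Sections 6–9. It needs two lemmas.

**Lemma 7.** *The supremum in* (7) *is attained, and $0<\alpha<1$.*

**Proof.** The value $q_r(x)$ lies between $\mu_r(x)/\max\mu_r$ and $\mu_r(x)/\min\mu_r$. By (3),
$$|\ln q_r|\le\min(\ln2,2\delta). \tag{8}$$
The ratio $D/a$ is continuous on $(0,1)$. It tends to zero as $r\to0$, because $D\le\ln2$.

Let $r\to1$. Then $q_r=1+O(\delta)$ everywhere, and $q_r$ is constant on $[\delta,1-\delta]$. Since $\int q_r=1$, this constant is $1+O(\delta^2)$. So $D\le\int(q_r-1)^2=O(\delta^3)$, and the ratio again tends to zero.

The difference $a(r)-D(r)$ is the mutual information of the variables $x,y$ above. They are dependent, so $D/a<1$. Finally, $D(\frac12)>0$, because $q_{1/2}$ is continuous and $q_{1/2}(0)=\ln2\ne1$. □

For a vector $r$ and $0<p\le1$ put
$$Q_r(x)=\prod_jq_{r_j}(x_j)=\int\frac{K_r(x,\xi)}{V_r(\xi)}\,d\xi,\qquad G_p(r)=\int(1-pV_r(\xi))^Nd\xi .$$
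Thus $Q_r$ is a probability density and $G_1=G$.

**Lemma 8.** *If $A(r)\le B$ and $B,u>0$, then each of the quantities*
$$\operatorname{mes}\{|\ln V_r+A(r)|\ge u\},\qquad\int_{|\ln Q_r-\sum_jD(r_j)|\ge u}Q_r\,dx$$
*is at most $2\exp(-u^2/(8B))$. Moreover, uniformly in $n$, $r$ and $p$,*
$$G_p(r)\to0\ \text{ if }A(r)-\ln p\le\ell-\ell^{2/3},\qquad G_p(r)\to1\ \text{ if }A(r)-\ln p\ge\ell+\ell^{2/3}. \tag{9}$$

**Proof.** By Hoeffding's inequality [7], a sum of independent terms with ranges of lengths $d_j$ deviates from its mean by at least $u$ with probability at most $2\exp(-2u^2/\sum d_j^2)$. Apply this to $\ln V_r$ under Lebesgue measure and to $\ln Q_r$ under the product density $Q_r$. By (3) and (8), $d_j\le4(1-r_j)$ and $\sum d_j^2\le16A(r)$.

For (9) take $u=\frac12|A(r)-\ln p-\ell|$ and $B=\ell+2u$. Outside a set of measure $o(1)$ we have $NpV_r\ge e^u$ in the first case and $NpV_r\le e^{-u}$ in the second. □

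## 6. Lucky classes

Put $\rho(x)=\max(x,1-x)$ for $x\in I$, and $g(x)=\sum_ja(\rho(x_j))$ for $x\in I^n$. The radii $\rho(x_j)$ are the smallest for which the single point $x$ covers the cube up to a null set. For uniform $x$ we have $\mathbf Me^{\lambda g(x)}=e^{n\Lambda(\lambda)}$.

**Proof of Theorem 6(a).** Let $c>c_*$. By monotonicity in $n$ we may take $n=\lceil c\ell\rceil$. Put $\varepsilon=\frac12(c-c_*)\Lambda'(0)$. For all $\lambda\ge0$ we have $\Lambda(\lambda)\ge0$ and $c\Lambda(\lambda)\ge\lambda-1+2\varepsilon\lambda$. Hence
$$\lambda(1+\varepsilon)-c\Lambda(\lambda)\le\min\big(\lambda(1+\varepsilon),\,1-\varepsilon\lambda\big)\le\frac{1+\varepsilon}{1+2\varepsilon}.$$
Cramér's theorem [6, Section 2.2] states that $n^{-1}\ln P\{g\ge nu\}\to-\sup_{\lambda\ge0}(\lambda u-\Lambda(\lambda))$. With $u=(1+\varepsilon)/c$ it gives
$$P\{g\ge(1+\varepsilon)\ell\}\ge N^{-(1+\varepsilon)/(1+2\varepsilon)-o(1)}.$$
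So almost surely, for large $N$, some $k\le N$ has $g(x^{(k)})\ge(1+\varepsilon)\ell$. Take $r_j=\rho(x_j^{(k)})$. Then $U(r)=0$. If $\ln h=\varepsilon/(2c)$, then (3) gives $A(hr)\ge(1+\varepsilon)\ell-n\ln h\ge\ell+\ell^{2/3}$. By (9), $G(hr)\to1$.

Now let $c<c_*$ and $n\le c\ell$. Choose $\lambda>1$ and $\gamma>0$ with $1+c\Lambda(\lambda)<\lambda(1-4\gamma)$. Almost surely, for large $N$,
$$\max_{k\le N}g(x^{(k)})\le(1-4\gamma)\ell. \tag{10}$$
Indeed, suppose that (10) fails for some $N\in[2^i,2^{i+1})$. Then for one of the first $2^{i+1}$ points the sum $g$ over the first $\lfloor c(i+1)\ln2\rfloor$ coordinates exceeds $(1-4\gamma)i\ln2$. By Markov's inequality this has probability $O(2^{i(1+c\Lambda(\lambda)-\lambda(1-4\gamma))})$, which is summable in $i$.

Next, in one dimension,
$$a(r)\le a(\rho(x))-3\ln\mu_r(x). \tag{11}$$
To see this, note that $\mu_r(x)\le1-(\rho(x)-r)_+$ and that $|a'|\le2$ on $[\frac12,1]$. Therefore $a(\max(r,\frac12))-a(\rho(x))\le-2\ln\mu_r(x)$. For $r<\frac12$ add the inequality $a(r)-a(\frac12)\le-\ln2r\le-\ln\mu_r(x)$.

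It suffices to bound $G(r)-U(r)$ for the $N^{3n}$ grid vectors. If $A(r)<(1-\gamma)\ell$, then $G(r)=o(1)$ by (9). Otherwise (10) and (11) give $V_r(x^{(k)})\le N^{-\gamma}$ for all $k$. Then $U(r)$ equals the variable $W$ of Lemma 3 for
$$\varphi(x,\xi)=K_r(x,\xi)\,\mathbf 1\{V_r(x)\le N^{-\gamma}\},\qquad b=N^{-\gamma}.$$
Since $\varphi\le K_r$, we have $\mathbf MW\ge G(r)$. The probability that $W\le\mathbf MW-N^{-\gamma/3}$ for some grid vector is at most $2\exp(3c\ell^2-N^{\gamma/3}/3)$, which is summable. □

## 7. Leading variables

Call a variable *weak* for $r$ if $1-r_j<\ell^{-6}$, and *leading* otherwise. Let $r'$ be obtained from $r$ by replacing the weak radii by 1. When bounding $\Delta^+$ from above we may assume $A(r)\le2\ell$, since otherwise $G(r)=1-o(1)$ by (9). Then, by (3), there are at most $2\ell^{13}$ leading variables.

We shall see in Section 8 that the weak variables act like a random thinning of the net, apart from a small exceptional set of points. The next lemma allows for both effects. For $E\subset\{1,\dots,N\}$ put
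$$S_r(\xi)=\{k:K_r(x^{(k)},\xi)=1\},\qquad U_{p,E}(r)=\int(1-p)^{|S_r(\xi)\setminus E|}\,d\xi ,$$
with $0^0=1$. Then $U_{1,\emptyset}=U$ and $\mathbf MU_{p,\emptyset}=G_p$. The device of discarding atypical points and then using a very strong concentration bound is familiar from soft covering in information theory [5].

**Lemma 9.** *Let $0<\beta<\alpha$ and $\ln n\le N^\beta$. Almost surely, $U_{p,E}(r)\le G_p(r)+o(1)$ uniformly over all $p\in(0,1]$, all $E$ with $|E|\le N^\beta$, and all $r$ with at most $\ell^{14}$ components less than 1.*

**Proof.** Put $B=A(r)-\ln p$. If $B>\ell+\ell^{2/3}$, the claim follows from (9). If $B<\ell-\ell^{2/3}$, decrease $p$ until $B=\ell-\ell^{2/3}$. This can only increase $U_{p,E}$, and $G_p$ remains $o(1)$.

So assume $|B-\ell|\le\ell^{2/3}$. By (3), $p$ and all $r_j$ exceed $N^{-2}$. Rounding them up to multiples of $N^{-3}$ changes $B$, $U_{p,E}$ and $G_p$ by $o(1)$. It remains to consider grid pairs $(r,p)$ with $|B-\ell|\le2\ell^{2/3}$. Their number is at most $N^3(nN^3)^{\ell^{14}}\le\exp(N^{\beta+o(1)})$.

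Let $\gamma=(\alpha-\beta)/4$ and
$$\varphi(x,\xi)=pK_r(x,\xi)\,\mathbf 1\{Q_r(x)\le N^{1-\alpha+\gamma}\}\,\mathbf 1\{pV_r(\xi)\le N^{\gamma-1}\}.$$
Where $\varphi\ne0$ we have $p\le N^{\gamma-1}/V_r(\xi)$. By the definition of $Q_r$,
$$\int\varphi(x,\xi)\,d\xi\le N^{\gamma-1}N^{1-\alpha+\gamma}=N^{-\beta-2\gamma}=:b .$$
Apply Lemma 3 with $\varepsilon=N^{-\gamma/2}$. The failure probability for one pair is at most $2\exp(-N^{\beta+\gamma}/3)$. So almost surely $W\le\mathbf MW+o(1)$ for all grid pairs at once. Omitting one factor increases $W$ by at most $b$, and $\varphi\le pK_r$. Hence
$$U_{p,E}(r)\le W+|E|b\le\mathbf MW+o(1).$$

It remains to estimate $\mathbf MW=\int(1-\int\varphi\,dx)^Nd\xi$. Let $\psi(\xi)$ be the fraction of the box around $\xi$ on which $Q_r>N^{1-\alpha+\gamma}$. By (7), $\sum_jD(r_j)\le(1-\alpha)A(r)\le(1-\alpha)\ell+o(\ell)$. Lemma 8 therefore gives
$$\int\psi\,d\xi=\int_{Q_r>N^{1-\alpha+\gamma}}Q_r\,dx=o(1).$$
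By the same lemma, $pV_r\le N^{\gamma-1}$ outside a set of measure $o(1)$. Where this inequality holds, $\int\varphi\,dx=pV_r(1-\psi)$. Finally, for $s,\psi\in I$,
$$(1-s(1-\psi))^N-(1-s)^N\le2\psi .$$
This is trivial for $\psi>\frac12$, and otherwise the left side is at most $Ns\psi(1-s/2)^{N-1}\le2\psi$. Thus $\mathbf MW\le G_p(r)+o(1)$. □

**Proof of the first assertion of Theorem 6(c).** Fix $h>1$. For large $N$ we have $hr\ge r'\ge r$ componentwise. By Lemma 9 with $p=1$ and $E=\emptyset$,
$$U(hr)\le U(r')\le G(r')+o(1)\le G(r)+o(1).\qquad\square$$

## 8. Weak variables

There can be too many weak variables for a union bound over their radii. We take a union bound over sets of points instead.

Put $d=\ell^{-6}$ and $y_{jk}=\min(x_j^{(k)},1-x_j^{(k)})$. The $y_{jk}$ are independent and uniform in $[0,\frac12]$. For $\delta_j\in[0,d]$ let $w_{jk}=(\delta_j-y_{jk})_+$. The set of $\xi_j\in I$ with $|\xi_j-x_j^{(k)}|\ge1-\delta_j$ is an interval of length $w_{jk}$, possibly empty, at one end of $I$.

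**Lemma 10.** *Let $J=\lceil4\ell^4\sqrt n\,\rceil$. Almost surely, for large $N$, the following holds. For every $(\delta_j)\in[0,d]^n$ with $\sum\delta_j^2\le2\ell$ there is a set $E$ with $|E|\le4J$ such that all distinct $k,k'\in\{1,\dots,N\}\setminus E$ satisfy*
$$\Big|\sum_j(w_{jk}-\delta_j^2)\Big|\le\frac3\ell,\qquad\sum_j\min(w_{jk},w_{jk'})\le\frac3\ell. \tag{12}$$

**Proof.** Put $\tau=\ell^{-2}$ and $s=\tau/2$. A *configuration* is either a set of $J$ indices $k\le N$ together with a sign, or a family of $J$ disjoint pairs of such indices. There are at most $3N^{2J}$ configurations. For $0\le y\le d$ define, respectively,
$$X_j(y)=\pm\big(\#\{k:y_{jk}<y\}-2Jy\big),\qquad X_j(y)=\#\{\{k,k'\}:y_{jk}<y,\ y_{jk'}<y\},$$
where only members of the configuration are counted.

The two counts are binomial with means $2Jy$ and $4Jy^2$. In the first case $\mathbf Me^{sX_j(y)}\le\exp(2Jys^2)$. In the second case $\mathbf Me^{sX_j(y)}\le\exp(8Jy^2s)$, which gives the same bound because $4d\le s$.

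The variables $T_j=\int_0^d(X_j(y)-2\tau Jy)_+\,dy$ are independent. By Jensen's inequality,
$$\mathbf Me^{sT_j/d}\le\frac1d\int_0^d\big(1+\mathbf Me^{s(X_j(y)-2\tau Jy)}\big)dy\le1+\frac1d\int_0^\infty e^{-J\tau^2y/2}dy=1+\frac2{dJ\tau^2}.$$
Since $n\le J^2\tau^4/16$,
$$P\Big\{\sum_jT_j\ge\tau J\Big\}\le\exp\Big(\frac{2n}{dJ\tau^2}-\frac{J\tau^2}{2d}\Big)\le\exp\big(-\tfrac38J\ell^2\big).$$
This remains summable after multiplication by $3N^{2J}$. So almost surely, for large $N$, all configurations and all admissible $(\delta_j)$ satisfy
$$\sum_j\int_0^{\delta_j}X_j(y)\,dy\le\sum_jT_j+\tau J\sum_j\delta_j^2\le\frac{3J}\ell .$$

The left side is the sum, over the $J$ members of the configuration, of $\pm\sum_j(w_{jk}-\delta_j^2)$ or of $\sum_j\min(w_{jk},w_{jk'})$. Hence fewer than $J$ indices violate the first inequality of (12) in each direction. Likewise, a maximal family of disjoint pairs violating the second inequality has fewer than $J$ members. Let $E$ consist of the violating indices and the indices in this family. □

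**Proof of the first assertion of Theorem 6(b).** Let $A(r)\le2\ell$. Put $\delta_j=1-r_j$ for weak variables and $\delta_j=0$ for leading ones, and let $p=\exp(-\sum\delta_j^2)$. By (3), Lemma 10 applies. Take its set $E$. If $\beta/2<\beta'<\alpha$, then $|E|\le N^{\beta'}$ for large $N$. All estimates below are uniform in $r$.

Keep the net fixed and regard the weak coordinates of $\xi$ as random. Let $C_k$ be the event that $|\xi_j-x_j^{(k)}|<r_j$ for all weak $j$. Fix $i$, and take a set $T$ of $i$ indices outside $E$. The intervals that these indices exclude in coordinate $j$ have a union of length $e_j\le2d$, and
$$\sum_{k\in T}w_{jk}-\sum_{\{k,k'\}\subset T}\min(w_{jk},w_{jk'})\le e_j\le\sum_{k\in T}w_{jk}.$$
By (12), $\sum e_j=i\sum\delta_j^2+O(i^2/\ell)$. Also $\sum e_j^2\le2d\sum e_j=o(1)$. Therefore
$$P\Big(\bigcap_{k\in T}C_k\Big)=\prod_j(1-e_j)=p^i(1+o(1)). \tag{13}$$

We claim that, uniformly over sets $S$ disjoint from $E$,
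$$P\{\text{no }C_k\text{ with }k\in S\text{ occurs}\}\le(1-p)^{|S|}+o(1). \tag{14}$$
Fix $H>1$ and an odd number $i$. If $p|S|\le H$, truncate the inclusion–exclusion formula after the terms of order $i-1$. By (13) and the Bonferroni inequalities, the left side of (14) is at most $(1-p)^{|S|}+H^i/i!+o(1)$. If $p|S|>H$, pass to a subset $S'$ with $H-1\le p|S'|\le H$. This gives the bound $e^{1-H}+H^i/i!+o(1)$. Letting $N$, then $i$, then $H$ tend to infinity proves (14).

Apply (14) to $S=S_{r'}(\xi)\setminus E$, which depends only on the leading coordinates of $\xi$, and integrate over these coordinates. Lemma 9 with exponent $\beta'$ yields
$$U(r)\le U_{p,E}(r')+o(1)\le G_p(r')+o(1).$$
The mean of $V_r$ over the weak coordinates is $V_{r'}\prod(1-\delta_j^2)\le pV_{r'}$. By Jensen's inequality $G_p(r')\le G(r)$. □

## 9. Unlucky classes

For suitable radii almost all of the covering is done by about $N^\alpha$ points. An unlucky class is obtained by adding variables in which these points are badly placed. Let $r_0$ attain the supremum in (7).

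**Lemma 11.** *Let $\beta_1>\alpha$. There are $\gamma>0$, $h>1$ and a nonrandom $m=O(\ell)$ such that*
$$ma(r_0/h)\le(1-\gamma/2)\ell, \tag{15}$$
*and there is a set $E$ of indices, determined by the first $m$ coordinates of the net, with the following properties. Almost surely, $|E|\le N^{\beta_1}$ for large $N$, and the cubes of radius $r_0$ around the projections of the points $x^{(k)}$, $k\notin E$, cover a part of $I^m$ of measure $o(1)$.*

**Proof.** We may assume $\beta_1<1$. Put
$$\varepsilon=\frac{\beta_1-\alpha}3,\qquad\gamma=\frac{\varepsilon^2}{32},\qquad m=\Big\lfloor\frac{(1-\gamma)\ell}{a(r_0)}\Big\rfloor,\qquad\ln h=\frac{\gamma a(r_0)}2 .$$
Then (15) follows from (3). Work in $I^m$ with $r=(r_0,\dots,r_0)$, and let
$$T=\exp(mD(r_0)-\varepsilon\ell)\asymp N^{(1-\alpha)(1-\gamma)-\varepsilon},\qquad E=\{k:Q_r(x^{(k)})>T\}.$$
Since $\int Q_r=1$, the binomial variable $|E|$ has mean at most $N/T=O(N^{\beta_1-\varepsilon})$. Chernoff's bound gives $|E|\le N^{\beta_1}$ for large $N$, almost surely.

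By Lemma 8 with $B=\ell$, the sum $Y=\sum_{k\notin E}Q_r(x^{(k)})$ has mean at most $2N^{1-4\gamma}$. It consists of $N$ independent terms in $[0,T]$, and $T\le N^{1-\varepsilon}$. As $e^u\le1+2u$ on $I$, we have $\mathbf Me^{Y/T}\le e^{2\mathbf MY/T}$. Hence
$$P\{Y\ge5N^{1-4\gamma}\}\le\exp(-N^{\varepsilon-4\gamma}),$$
which is summable.

Again by Lemma 8, the set where $V_r(\xi)\le N^{2\gamma-1}$ has measure $1-o(1)$. Within this set a point $x$ covers measure at most $N^{2\gamma-1}Q_r(x)$. So the points outside $E$ cover at most $o(1)+5N^{-2\gamma}$ in all. □

**Proof of the second assertion of Theorem 6(b).** Choose $\alpha<\beta_1<\beta_2<\beta/2$, apply Lemma 11, and put $\delta=N^{-\beta_2}$. For each $k$, the number of $j\in(m,n]$ with $y_{jk}<\delta/2$ is binomial with mean $(n-m)\delta\ge\frac12N^{\beta-\beta_2}$. Since $\beta-\beta_2>\beta_2$, Chernoff's bound shows that almost surely, for large $N$, this number is at least $\lceil4\ell/\delta\rceil$ for every $k\le N$.

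For each $k\in E$ select $\lceil4\ell/\delta\rceil$ such coordinates. Put $r_j=r_0$ for $j\le m$, $r_j=1-\delta$ for the selected $j$, and $r_j=1$ otherwise. The selected coordinates contribute $O(N^{\beta_1}\ell\delta)=o(1)$ to $A(r)$. So $G(r)\to0$ by (15) and (9).

On the other hand, $V_r(x^{(k)})\le(1-\delta/2)^{4\ell/\delta}\le N^{-2}$ for $k\in E$, and the remaining points cover measure $o(1)$. Thus $U(r)\to1$. □

**Proof of the second assertion of Theorem 6(c).** Choose $\alpha<\beta_1<\beta$, apply Lemma 11, and condition on the first $m$ coordinates. When $|E|\le N^{\beta_1}$, a given $j>m$ satisfies $x_j^{(k)}<1/\ell$ for all $k\in E$ with probability at least $\exp(-N^{\beta_1}\ln\ell)$. There are $n-m\ge\frac12\exp(N^\beta)$ independent trials. So almost surely such a $j$ exists for large $N$.

Give this coordinate the radius $1/\ell$, the first $m$ coordinates the radius $r_0/h$, and all others the radius 1. By (15) and (3), $A(r)\le(1-\gamma/2)\ell+\ln\ell$, so $G(r)\to0$. With the radii $hr$, the points of $E$ cover only values $\xi_j<(1+h)/\ell$, and the other points cover measure $o(1)$. Thus $U(hr)\to1$. This completes the proof of Theorem 6. □

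## 10. Numerical values

For $r\ge\frac12$ the density in (7) is
$$q_r(x)=2r-1-\ln r-\ln\max(r,x,1-x).$$
Numerical quadrature places the maximum of $D/a$ near $r=0.63$, with value about $0.080$. The supremum in (6) is reached near $\lambda=5.5$. This gives
$$c_*\approx6.76,\qquad\alpha\approx0.92,\qquad2\alpha\approx1.84 .$$
These decimals are not used in the proofs. Theorem 6 makes no assertion at the critical values $c=c_*$, $\beta=2\alpha$ and $\beta=\alpha$ themselves.

The experiments in [11] used $N=256$. For $m=2,3,8$ the parameter $mN^{-1/m}$ is $0.125$, about $0.47$, and $4$. Theorems 1 and 2 are consistent with the observations made there: the Weibull law fits for small $m$, and the histogram for $m=8$ looks roughly Gaussian.
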